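\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title[Sharp bias of semidiscrete entropic maps]{The bias of semidiscrete entropic maps: exact constants and optimal dependence on the atoms}
\author{Claude}
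\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sadhu, Goldfeld, and Kato bounded the distance between the semidiscrete entropic map and the Brenier map, in the dual $\alpha$-H\"older norm, by $\eps^{1+\alpha}\vee\eps^2\log^3(1/\eps)$ times an unspecified function of the output measure. We determine how this error depends on the output. Consider a log-concave input such as a Gaussian or the uniform distribution on a ball, and $N$ equally weighted atoms at mutual distance at least $\delta$. We show that the error is at most $CN\eps^{1+\alpha}/\delta^\alpha$ for $\eps\le c\delta/N$, where $c$ and $C$ depend only on the input. This bound is optimal in $\eps$, $N$, and $\delta$. For general Lipschitz densities, which may vanish, we remove the logarithm and, for $\alpha<1$, compute the exact limit of the rescaled error. It follows that the central limit theorem for the empirical entropic map holds if and only if $\sqrt n\,\eps_n^{1+\alpha}\to0$.
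\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ be a probability measure on $\R^d$ with density $\rho$, and let $Q$ put masses $q_1,\dots,q_N$ on points $y_1,\dots,y_N$. Quadratic optimal transport from $P$ to $Q$ is the case $\eps=0$ of the problem
\begin{equation}\label{eq:EOT}
\sup_{\pi\in\Pi(P,Q)}\int\langle x,y\rangle\,d\pi(x,y)-\eps D_{\mathsf{KL}}(\pi\|P\otimes Q),
\end{equation}
in which $\Pi(P,Q)$ is the set of couplings and $D_{\mathsf{KL}}$ is the relative entropy. At $\eps=0$ the solution is induced by the \emph{Brenier map} $T^0$ \cite{Bre91}. For $\eps>0$ the solution $\pi^\eps$ is easier to compute, and the \emph{entropic map} $T^\eps(x)=\E_{\pi^\eps}[Y\mid X=x]$ is used as a substitute for $T^0$ \cite{PNW21}.

Since $T^0$ has jumps, the $L^2(P)$ error of this substitution is of order $\sqrt\eps$ \cite{PDNW23}. Averages of the map are far more accurate. For a positive Lipschitz density on a compact convex set, Sadhu, Goldfeld, and Kato \cite[Theorem 1]{SGK25} proved the dual H\"older bound
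\begin{equation}\label{eq:SGK}
\|T^\eps-T^0\|_{(\calC^\alpha)^*}\le C(\alpha,P,Q)\big(\eps^{1+\alpha}\vee\eps^2\log^3(1/\eps)\big),\qquad\alpha\in(0,1],
\end{equation}
and asked whether the logarithm is necessary. The constant in \eqref{eq:SGK} is not tracked. In the proof it grows with $N$, and it blows up when three atoms become nearly collinear. So \eqref{eq:SGK} does not say how small $\eps$ must be when $Q$ has many atoms.

Our main result, Theorem \ref{thm:sharp}, answers this for smooth log-concave inputs on $\R^d$ or on a smooth uniformly convex body. If the masses are equal and the atoms are $\delta$-separated, then
\begin{equation}\label{eq:intro}
\|T^\eps-T^0\|_{(\calC^\alpha)^*}\le C(P)\,\frac{N\eps^{1+\alpha}}{\delta^\alpha}\qquad\text{for }\eps\le c(P)\,\frac{\delta}{N}.
\end{equation}
Neither the diameter of the configuration nor its angles appear, and the order in \eqref{eq:intro} is attained for every $N$ and $\delta$. Unequal masses are covered as well.

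We also treat a class of inputs that contains the one in \cite{SGK25} and allows zeros, unbounded supports, and H\"older densities (Theorem \ref{thm:general}). In the Lipschitz case the error is $O(\eps^{1+\alpha})$ for all $\alpha\in(0,1]$, so the logarithm in \eqref{eq:SGK} can be dropped. For $\alpha<1$ we obtain the exact asymptotics
\[
\lim_{\eps\downarrow0}\frac{\|T^\eps-T^0\|_{(\calC^\alpha)^*}}{\eps^{1+\alpha}}=(2^\alpha-1)\Gamma(1+\alpha)\zeta(1+\alpha)\sum_{i<j}\frac{S_{ij}}{\|y_i-y_j\|^\alpha},
\]
where $S_{ij}$ is the integral of $\rho$ over the interface between $\{T^0=y_i\}$ and $\{T^0=y_j\}$. As an application, we replace the sufficient condition in the central limit theorem of \cite{SGK25} by a necessary and sufficient one.

\subsection{Literature review}
The $\eps^2$ scale in semidiscrete transport was found by \cite{ANWS22}, who computed the leading term of the excess transport cost. This amounts to testing $T^\eps-T^0$ against the identity. For positive $\beta$-H\"older densities, \cite{Del22} showed that the dual vectors converge at every rate $\eps^{1+\beta'}$ with $\beta'<\beta$. The rough constant recorded there contains $N^4/\min_iq_i$, an exponential of the radius of the output support, and a factor depending on the angles between the atoms. The proof of \eqref{eq:SGK} builds on that analysis. Bounds in $L^2(P)$ appear in \cite{PDNW23,DNWP24} and, for bi-Lipschitz Brenier maps, in \cite{KW26}. The regularity and stability of the unregularized semidiscrete problem are studied in \cite{KMT19,BK22}.

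A separate line of work concerns the stability of Brenier potentials, uniformly over output measures. The sharp estimate in \cite{Ope26} comes from summing a concavity inequality over the cells of the partition. Extensions are given in \cite{Rua26} and, through a Bochner--Reilly formula, in \cite{LM26}. We use the same summation principle; see Remark \ref{rem:comparison}.

\subsection{Organization}
Section \ref{sec:background} recalls the dual description of the two maps. The theorems and their consequences are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\subsection{Notation}
The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, the coordinate vectors are $e_i$, and $\calH^{d-1}$ is Hausdorff measure. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. Throughout,
\[
\sigma(s)=\frac1{1+e^{-s}},\qquad w(x)=(1+\|x\|)^{-d-1}.
\]
For $\alpha\in(0,1]$ and a scalar or vector function $\varphi$ on $\calX\subset\R^d$, set
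\[
\|\varphi\|_{\calC^\alpha}=\|\varphi\|_\infty+\sup_{x\ne x'}\frac{\|\varphi(x)-\varphi(x')\|}{\|x-x'\|^\alpha},\qquad
\|T\|_{(\calC^\alpha)^*}=\sup_{\|\varphi\|_{\calC^\alpha}\le1}\langle\varphi,T\rangle_{L^2(P)}.
\]
Thus $\calC^1$ is the bounded Lipschitz class. The symbol $C^k$ refers to continuous differentiability.

\section{Background}\label{sec:background}

\subsection{Optimal transport}
Let $P$ have a finite second moment and a density $\rho$ that vanishes outside a closed convex set $\calX$. Let $Q$ have $N\ge2$ distinct atoms $y_i$ with masses $q_i>0$, and put
\[
\ell_{ij}=\|y_i-y_j\|,\qquad\delta=\min_{i\ne j}\ell_{ij},\qquad D=\max_{i,j}\ell_{ij},\qquad q_*=\min_iq_i.
\]
A vector $z^0\in\R^N$ minimizes the semidual objective $\int\max_i(\langle x,y_i\rangle-z_i)\,dP+\langle z,q\rangle$ exactly when its \emph{Laguerre cells}
\[
C_i=\{x\in\calX:\Delta_{ij}(x)\ge0\text{ for all }j\},\qquad\Delta_{ij}(x)=\langle y_i-y_j,x\rangle-z_i^0+z_j^0,
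\]
satisfy $P(C_i)=q_i$ for all $i$. Minimizers exist, and we fix any one of them. Then $T^0=y_i$ on $C_i$. We write
\[
F_{ij}=C_i\cap C_j,\qquad S_{ij}=\int_{F_{ij}}\rho\,d\calH^{d-1},\qquad\Lambda_i=\sum_{j\ne i}\frac{S_{ij}}{\ell_{ij}}.
\]

\subsection{Entropic optimal transport}
For $\eps>0$, $z\in\R^N$, and $x\in\R^d$, let
\[
\phi^{\eps,z}(x)=\eps\log\sum_{j}e^{(\langle x,y_j\rangle-z_j)/\eps},\qquad
p_i^{\eps,z}(x)=e^{(\langle x,y_i\rangle-z_i-\phi^{\eps,z}(x))/\eps},
\]
and $m_i^\eps(z)=\int p_i^{\eps,z}\,dP$. The semidual of \eqref{eq:EOT} consists in minimizing $\Phi(z,\eps)+\langle z,q\rangle$, where $\Phi(z,\eps)=\int\phi^{\eps,z}\,dP$; see \cite[Section 2]{SGK25}. We have $\nabla_z\Phi=-m^\eps$. The form $\langle v,\nabla_z^2\Phi\,v\rangle$ is $\eps^{-1}$ times the $P$-average of the variance of $v$ under $p^{\eps,z}(x)$, so it vanishes only for constant $v$. There is a unique minimizer $z^\eps$ with $\langle z^\eps,q\rangle=0$. It solves $m^\eps(z^\eps)=q$, and it is $C^1$ in $\eps>0$ by the implicit function theorem. With $\phi^\eps=\phi^{\eps,z^\eps}$, the entropic map is
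\[
T^\eps=\sum_iy_i\,p_i^{\eps,z^\eps}=\nabla\phi^\eps.
\]

\section{Main results}\label{sec:main}

We first consider general inputs.

\begin{assumption}[H\"older input]\label{asp:holder}
For some $\beta\in(0,1]$, the function $\rho/w$ has finite $\calC^\beta$ norm on $\calX$.
\end{assumption}

For compact $\calX$ this only says that $\rho$ is $\beta$-H\"older on $\calX$, so the inputs of \cite{SGK25} are covered with $\beta=1$. The support of $P$ may be disconnected, and $z^0$ need not be unique up to constants. Define
\[
K_\alpha=(2^\alpha-1)\Gamma(1+\alpha)\zeta(1+\alpha)\sum_{i<j}\frac{S_{ij}}{\ell_{ij}^\alpha},
\]
where $\Gamma$ and $\zeta$ are the gamma and Riemann zeta functions. If $\rho>0$ on $\calX$, then $K_\alpha>0$.

\begin{theorem}[Rate and exact constant]\label{thm:general}
Let Assumption \ref{asp:holder} hold, and let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If $q_*\ge c_0>0$, then
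\[
\|T^\eps-T^0\|_{(\calC^\alpha)^*}\le CD\,(\eps/\delta)^{1+(\alpha\wedge\beta)}\qquad\text{for all }\eps>0,
\]
where $C$ depends only on $\alpha,\beta,\calX,\rho$, and $c_0$.
\item[(ii)] We have $\liminf_{\eps\downarrow0}\eps^{-1-\alpha}\|T^\eps-T^0\|_{(\calC^\alpha)^*}\ge K_\alpha$. If $\alpha<\beta$, the limit exists and equals $K_\alpha$.
\end{enumerate}
\end{theorem}

In particular, the dual Lipschitz error has order exactly $\eps^2$ for every pair $(P,Q)$ with $N\ge2$ allowed in \cite{SGK25}. This settles the question in their Remark 2. The lower bound $K_1=\frac{\pi^2}{12}\sum_i\Lambda_i$ is the constant of \cite{ANWS22} in the normalization \eqref{eq:EOT}. We do not identify the limit when $\alpha\ge\beta$.

\begin{remark}[Sharpness of the exponent $\alpha\wedge\beta$]
On $\calX=[-1,1]^2$, take $\rho(x)=\frac14+\frac18x_2\sign(x_1)|x_1|^\beta$, and let $Q$ be uniform on $\{\pm e_1\}$. The first marginal of $P$ is uniform, so $T^\eps(x)=\tanh(x_1/\eps)e_1$. For the linear field $\varphi(x)=x_2e_1$,
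\[
\langle\varphi,T^0-T^\eps\rangle_{L^2(P)}=\frac16\int_0^1t^\beta\big(1-\tanh(t/\eps)\big)\,dt,
\]
which has order $\eps^{1+\beta}$.
\end{remark}

The constant in Theorem \ref{thm:general}(i) depends on $N$ through $c_0\le1/N$. For the following inputs we obtain the optimal dependence.

\begin{assumption}[Log-concave input]\label{asp:logconcave}
We have $\rho=e^{-V}$ on $\calX$ for a convex $V\in C^2(\R^d)$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\calX=\R^d$, and $\|\nabla V\|$ grows at most polynomially;
\item[(b)] $\calX=\{\omega\le0\}$ for some $\omega\in C^3(\R^d)$ with $\nabla^2\omega\succeq I$ and $\min\omega<0$.
\end{enumerate}
\end{assumption}

Examples are Gaussians and uniform distributions on ellipsoids. Log-concave densities decay exponentially, so Assumption \ref{asp:holder} holds with $\beta=1$.

\begin{theorem}[Optimal dependence on the atoms]\label{thm:sharp}
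Under Assumption \ref{asp:logconcave}, there are constants $c,C>0$ depending only on $P$ such that, for every $Q$ and every $\alpha\in(0,1]$,
\begin{equation}\label{eq:sharp}
\|T^\eps-T^0\|_{(\calC^\alpha)^*}\le C\,\frac{N\eps^{1+\alpha}}{\delta^\alpha(Nq_*)^{\alpha/2}}\qquad\text{for all }0<\eps\le c\,\delta q_*.
\end{equation}
In case (b), moreover,
\begin{equation}\label{eq:instance}
\limsup_{\eps\downarrow0}\eps^{-2}\|T^\eps-T^0\|_{(\calC^1)^*}\le C\sqrt{N/q_*}\,\max_i\Lambda_i.
\end{equation}
\end{theorem}

For equal masses, \eqref{eq:sharp} becomes \eqref{eq:intro}, and it cannot be improved.

\begin{corollary}[Worst-case error]\label{cor:worst}
Under Assumption \ref{asp:logconcave}, there is $c'>0$ depending only on $P$ with the following property. For all $N\ge2$, $\delta>0$, and $\alpha\in(0,1]$, the uniform distribution $Q$ on $\{\delta e_1,2\delta e_1,\dots,N\delta e_1\}$ satisfies
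\[
\liminf_{\eps\downarrow0}\eps^{-1-\alpha}\|T^\eps-T^0\|_{(\calC^\alpha)^*}\ge c'N/\delta^\alpha.
\]
\end{corollary}

\begin{remark}[Homogeneous partitions]
Consider case (b) with equal masses. By Theorem \ref{thm:general}(ii) and \eqref{eq:instance}, all limit points of $\eps^{-2}\|T^\eps-T^0\|_{(\calC^1)^*}$ lie between $\frac{\pi^2}{12}\sum_i\Lambda_i$ and $CN\max_i\Lambda_i$. These bounds match, uniformly in $N$, whenever the $\Lambda_i$ are comparable. For instance, suppose that each $\sum_{j\ne i}S_{ij}$ has order $N^{-(d-1)/d}$ and that the atoms of adjacent cells are at distance of order $N^{-1/d}$. Then the error has order $N^{2/d}\eps^2$ as $\eps\downarrow0$.
\end{remark}

\begin{remark}[Failure on the square]
The curvature condition in (b) cannot simply be dropped. Let $P$ be uniform on $[0,1]^2$, and take $y_1=(1,\theta)$, $y_2=0$, and $q_2=\theta/8$, where $\theta\in(0,1)$. The variable $u=\langle x,y_1\rangle$ has density $u/\theta$ on $[0,\theta]$, and on this interval the conditional mean of $x_2$ is $u/(2\theta)$. We have $T^\eps=\sigma((u-u_\eps)/\eps)\,y_1$ with $u_\eps\to u_0=\theta/2$. For bounded, compactly supported $g$ that is smooth near $u_0$,
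\[
\int g(u)\Big[\sigma\Big(\frac{u-u_\eps}\eps\Big)-\one_{\{u>u_0\}}\Big]du=-\int_{u_0}^{u_\eps}g(u)\,du-\frac{\pi^2}6\eps^2g'(u_0)+o(\eps^2).
\]
The mass constraint gives $u_\eps-u_0=-\pi^2\eps^2/(3\theta)+o(\eps^2)$. Taking $g(u)=u^2/(2\theta^2)$ near $u_0$ then gives
\[
\langle x_2e_1,T^0-T^\eps\rangle_{L^2(P)}=\frac{\pi^2\eps^2}{192\,q_*}+o(\eps^2),
\]
whereas \eqref{eq:sharp} would allow only $C\eps^2/\sqrt{q_*}$. We do not know whether the equal-mass bound \eqref{eq:intro} holds for polytopes, or without log-concavity.
\end{remark}

We close with the statistical consequence. Let $\hat T_n^\eps$, $\eps\ge0$, be the maps from $P$ to the empirical distribution of $n$ independent draws from $Q$. Suppose that $\calX$ is compact and that $\rho$ is positive and Lipschitz on $\calX$. Suppose also that either $\calX$ is a polytope or $\partial\calX$ meets every hyperplane in an $\calH^{d-1}$-null set. Then, for $\alpha\in(0,1]$,
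\begin{equation}\label{eq:clt0}
\sqrt n(\hat T_n^0-T^0)\stackrel d\to\mathbb G\quad\text{in }(\calC^\alpha)^*
\end{equation}
for a centered Gaussian element $\mathbb G$. This is \cite[Theorem 4]{SGK24}, whose hypotheses are checked in \cite[Section 4.3]{SGK25}.

\begin{corollary}[Exact threshold for the central limit theorem]\label{cor:clt}
In this setting, let $\eps_n\downarrow0$. Then $\sqrt n(\hat T_n^{\eps_n}-T^0)\stackrel d\to\mathbb G$ in $(\calC^\alpha)^*$ if and only if $\sqrt n\,\eps_n^{1+\alpha}\to0$.
\end{corollary}

For $\alpha=1$ the condition is $\eps_n=o(n^{-1/4})$. The sufficient condition in \cite[Corollary 2]{SGK25} is $\eps_n=o(n^{-1/4}/\log^{3/2}n)$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
We extend functions from $\calX$ to $\R^d$ by composing with the nearest-point projection onto $\calX$, which preserves $\calC^\alpha$ norms. The density $\rho$ itself remains zero outside $\calX$. Let $\varphi_\eta$ be the mollification of $\varphi$ at scale $\eta\in(0,1]$. If $\|\varphi\|_{\calC^\alpha}\le1$, then
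\begin{equation}\label{eq:mollify}
\|\varphi-\varphi_\eta\|_\infty\le\eta^\alpha,\qquad\|\varphi_\eta\|_{\calC^\tau}\le c_d\,\eta^{\alpha-\tau}\quad(\alpha\le\tau\le1).
\end{equation}
Here and below, $c_d$ denotes a constant that depends only on $d$.

The first lemma is an entropic counterpart of the stability of Laguerre cells proved in \cite{BK22}.

\begin{lemma}\label{lem:stability}
For all $\eps>0$ and $z,z'\in\R^N$,
\[
\sum_i\|p_i^{\eps,z'}-p_i^{\eps,z}\|_{L^1(P)}\le N\|m^\eps(z')-m^\eps(z)\|_1.
\]
\end{lemma}

\begin{proof}
Relabel the indices so that $z_i-z_i'$ is nonincreasing. For each $x$, the ratio $p_i^{\eps,z'}(x)/p_i^{\eps,z}(x)$ is then nonincreasing in $i$. So the differences $d_i=p_i^{\eps,z'}(x)-p_i^{\eps,z}(x)$ are nonnegative up to some index and nonpositive afterwards. Since they sum to zero, every partial sum $\Sigma_k=\sum_{i\le k}d_i$ is nonnegative. Now use $|d_k|\le\Sigma_k+\Sigma_{k-1}$ and $\int\Sigma_k\,dP\le\frac12\|m^\eps(z')-m^\eps(z)\|_1$.
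\end{proof}

The next lemma replaces any analysis of the places where three or more cells meet. We bound each $p_i$ from above by a function that is easy to integrate, and the identity $\sum_ip_i=1$ then forces these upper bounds to be nearly tight.

\begin{lemma}\label{lem:rays}
Let Assumption \ref{asp:holder} hold, and let $q_*\ge c_0$ and $\tau\in(0,1]$. For every $g:\calX\to\R$, every $i$, and every $\eps>0$,
\[
\Big|\int_\calX(p_i^{\eps,z^0}-\one_{C_i})\,gw\,dx\Big|\lesssim\|g\|_{\calC^\tau}(\eps/\delta)^{1+\tau},
\]
with a constant that depends only on $\tau$, $P$, and $c_0$.
\end{lemma}

\begin{proof}
Write $p_i=p_i^{\eps,z^0}$. Choose a ball $\calB$ centered at the origin with $P(\calB)\ge1-c_0/2$. The convex set $C_i\cap\calB$ has volume at least $c_0/(2\|\rho\|_\infty)$, and its surface area is at most that of $\calB$. The inradius of a convex body is at least its volume divided by its surface area. Hence $C_i$ contains a ball of radius $r\gtrsim1$ whose center $x_i$ satisfies $\|x_i\|\lesssim1$. In particular, $\Delta_{ik}(x_i)\ge r\delta$ for $k\ne i$.

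For a unit vector $\theta$, let $R=R(\theta)=\sup\{u:x_i+u\theta\in C_i\}$. We define $\tilde p_i$ on the whole ray $\{x_i+u\theta:u>0\}$ as follows.
\begin{itemize}
\item If $R<\infty$ and $\Delta_{ik}(x_i+R\theta)=0$ for some $k\ne i$, take the least such $k$ and set $\tilde p_i=\sigma(\Delta_{ik}/\eps)$.
\item Otherwise the ray meets $\calX$ only within $C_i$, by convexity, and we set $\tilde p_i=\one_{C_i}$.
\end{itemize}
Since $p_i\le\sigma(\Delta_{ik}/\eps)$ for every $k\ne i$, we have $\tilde p_i\ge p_i\one_\calX$ on all rays. We claim that
\begin{equation}\label{eq:majorant}
\Big|\int_{\R^d}(\tilde p_i-\one_{C_i})\,gw\,dx\Big|\lesssim\|g\|_{\calC^\tau}(\eps/\delta)^{1+\tau}.
\end{equation}

Assume $\|g\|_{\calC^\tau}\le1$ and use polar coordinates around $x_i$. Only rays of the first kind contribute. On such a ray,
\[
\tilde p_i(x_i+u\theta)=\sigma\Big(\frac{1-u/R}{\eta}\Big),\qquad\eta=\frac\eps{\Delta_{ik}(x_i)}\le\frac\eps{r\delta}.
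\]
Put $W(u)=w(x_i+u\theta)u^{d-1}$ and $G(u)=g(x_i+u\theta)W(u)$. Then $W(u)+u|W'(u)|\lesssim(1+u)^{-2}$. In the radial integral, the range $|u/R-1|>1/2$ contributes at most $e^{-1/(2\eta)}\int_0^\infty W\lesssim\eta^{1+\tau}$ in absolute value. Because $\sigma(s)-1=-\sigma(-s)$, the remaining range contributes
\[
R\int_0^{1/2}\sigma(-t/\eta)\big[G(R+Rt)-G(R-Rt)\big]\,dt.
\]
For $0\le t\le1/2$,
\[
R\,|G(R+Rt)-G(R-Rt)|\lesssim\frac{R}{(1+R)^2}\big((Rt)^\tau+t\big)\lesssim t^\tau.
\]
So this contribution is also $O(\eta^{1+\tau})$, and integration over $\theta$ proves \eqref{eq:majorant}.

Finally, $\sum_ip_i\one_\calX=\sum_i\one_{C_i}$ almost everywhere. Hence \eqref{eq:majorant} with $g=1$, together with $N\le1/c_0$, gives
\[
\sum_i\int|\tilde p_i-p_i\one_\calX|\,w\,dx=\sum_i\int(\tilde p_i-\one_{C_i})\,w\,dx\lesssim(\eps/\delta)^{1+\tau}.
\]
We may therefore replace $\tilde p_i$ by $p_i\one_\calX$ in \eqref{eq:majorant}.
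\end{proof}

For Theorem \ref{thm:sharp} we need bounds that do not involve $N$. Fix $\eps$ and $z$, write $p_i=p_i^{\eps,z}$, and set
\[
U_i=U_i^z=\log\frac{1-p_i}{p_i}=\log\sum_{k\ne i}e^{(\langle x,y_k-y_i\rangle-z_k+z_i)/\eps}.
\]
Then $p_i=\sigma(-U_i)$, and both $U_i$ and $-\log p_i$ are jointly convex in $(x,z)$. Replacing $z$ by $z-\eps ue_i$ changes $U_i$ into $U_i-u$.

\begin{lemma}\label{lem:perimeter}
For all $\eps>0$, $z\in\R^N$, and $i$,
\[
\int_{\R^d}\big(\|\nabla p_i\|+\|\nabla(p_i\log p_i)\|\big)w\,dx\le c_d,\qquad\int_{\R^d}e^{-|U_i|/8}\,w\,dx\le c_d\,\frac\eps\delta.
\]
\end{lemma}

\begin{proof}
Suppose that $f$ is quasi-concave, that $F$ has total variation at most one, and that $F\circ f$ is locally Lipschitz. Then $F\circ f$ has variation at most two along every line. Integrating along lines parallel to each axis gives
\begin{equation}\label{eq:variation}
\int\|\nabla(F\circ f)\|\,w\,dx\le2d\int_{\R^{d-1}}(1+\|x'\|)^{-d-1}dx'.
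\end{equation}
The first assertion follows by taking $f=p_i$.

Let $G_1,\dots,G_N$ be independent standard Gumbel variables. The Gumbel-max identity says that $p_i(x)=\Pr(f(x)\ge0)$, where
\[
f(x)=\min_{k\ne i}\big\{\langle y_i-y_k,x\rangle-z_i+z_k+\eps(G_i-G_k)\big\}.
\]
This function is concave, and $\|\nabla f\|\ge\delta$ almost everywhere. For $t>0$, \eqref{eq:variation} with $F(s)=(0\vee(s/t))\wedge1$ yields
\[
\int(p_i^{\eps,z}-p_i^{\eps,z+te_i})\,w\,dx=\E\int\one_{\{0\le f<t\}}\,w\,dx\le c_d\,t/\delta.
\]
Dividing by $t$ and letting $t\downarrow0$, we get $\int\sigma'(U_i)w\,dx\le c_d\eps/\delta$. Since $z$ is arbitrary, the same bound holds with $\sigma'(U_i-u)$ for any $u\in\R$. To finish, note that $e^{-|U_i|/8}$ is at most a universal multiple of $\sum_{u\in\mathbb Z}e^{-|u|/8}\sigma'(U_i-u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
In this subsection $p_i=p_i^{\eps,z^0}$, $\bar T^\eps=\sum_iy_ip_i$, and $\tau=\alpha\wedge\beta$.

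\medskip
\textbf{Step 1} (The rate). Lemma \ref{lem:rays} with $g=\rho/w$ gives $\|m^\eps(z^0)-q\|_1\lesssim(\eps/\delta)^{1+\tau}$. Since $q=m^\eps(z^\eps)$, Lemma \ref{lem:stability} gives
\begin{equation}\label{eq:frozen}
\|T^\eps-\bar T^\eps\|_{L^1(P)}\lesssim D(\eps/\delta)^{1+\tau}.
\end{equation}
Also $\bar T^\eps-T^0=\sum_i(y_i-y_1)(p_i-\one_{C_i})$. Applying Lemma \ref{lem:rays} with $g=\langle\varphi,y_i-y_1\rangle\rho/w$ proves (i).

\medskip
\textbf{Step 2} (The profile at an interface). From now on $Q$ is fixed. Put $n_{ij}=(y_i-y_j)/\ell_{ij}$ and $v_{ij}=n_{ij}/\ell_{ij}$. We show that, uniformly over bounded Borel fields $\psi$ on $\R^d$,
\begin{equation}\label{eq:profile}
\begin{split}
\langle\psi,T^0-T^\eps\rangle_{L^2(P)}&=\eps\sum_{i<j}\int_{F_{ij}}\int_0^\infty\psi_{ij}(x,\eps s)\,\sigma(-s)\,ds\,\rho(x)\,d\calH^{d-1}(x)+o(\eps)\|\psi\|_\infty,\\
\text{where}\quad\psi_{ij}(x,t)&=\langle n_{ij},\psi(x+tv_{ij})-\psi(x-tv_{ij})\rangle.
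\end{split}
\end{equation}
By \eqref{eq:frozen}, we may replace $T^0-T^\eps$ by $T^0-\bar T^\eps=\sum_{i\ne j}(y_i-y_j)\one_{C_i}p_j$. Let $H_{ij}$ be the hyperplane $\{\Delta_{ij}=0\}$. The term with indices $(i,j)$ contributes
\[
\eps\int_{H_{ij}}\int_0^\infty\big(\langle n_{ij},\psi\rangle\one_{C_i}p_j\rho\big)(x+\eps sv_{ij})\,ds\,d\calH^{d-1}(x).
\]
It thus suffices to prove that
\begin{equation}\label{eq:dct}
(\one_{C_i}p_j\rho)(x+\eps sv_{ij})\to\one_{F_{ij}}(x)\sigma(-s)\rho(x)\quad\text{in }L^1(H_{ij}\times(0,\infty)).
\end{equation}

The cells $C_i$ and $C_j$ have positive volume and lie on opposite sides of $H_{ij}$. So $H_{ij}$ meets the interior of $\calX$, and $\calH^{d-1}(H_{ij}\cap\partial\calX)=0$. Moreover, $H_{ik}\ne H_{ij}$ for $k\ne i,j$. Otherwise one of the three affine functions $\langle\cdot,y_l\rangle-z_l^0$, $l\in\{i,j,k\}$, would be a strict convex combination of the other two, and its cell would be null.

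Hence almost every $x\in F_{ij}$ lies in the interior of $\calX$ and in the open set
\[
O_{ij}=\{\Delta_{ik}>0\text{ and }\Delta_{jk}>0\text{ for all }k\ne i,j\}.
\]
At such points \eqref{eq:dct} holds pointwise. It also holds pointwise for $x\in H_{ij}\setminus F_{ij}$, since these points lie outside the closed set $C_i$. The left side is bounded by a multiple of the integrable function $e^{-s}\sup_{t\in\R}w(x+tn_{ij})$, so dominated convergence applies.

\medskip
\textbf{Step 3} (The lower bound). We use the classical integral
\begin{equation}\label{eq:zeta}
\int_0^\infty(2s)^\alpha\sigma(-s)\,ds=(2^\alpha-1)\Gamma(1+\alpha)\zeta(1+\alpha).
\end{equation}
The sets $O_{ij}$, $i<j$, are pairwise disjoint, and $O_{ij}$ meets no interface other than $F_{ij}$. Take $L>0$ and smooth functions $\chi_{ij}:\R^d\to[0,1]$ with compact support in $O_{ij}$. Define
\[
\varphi^\eps=\sum_{i<j}\chi_{ij}\,f_\eps(\Delta_{ij}/\ell_{ij})\,n_{ij},\qquad f_\eps(t)=2^{\alpha-1}\sign(t)(|t|\wedge L\eps)^\alpha.
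\]
By concavity of $t^\alpha$, the function $f_\eps$ has $\alpha$-H\"older seminorm at most one. Since $\sum\chi_{ij}\le1$, it follows that $\|\varphi^\eps\|_\infty=O(\eps^\alpha)$ and $\|\varphi^\eps\|_{\calC^\alpha}\le1+O(\eps^\alpha)$. By \eqref{eq:profile} and dominated convergence,
\begin{equation}\label{eq:test}
\frac{\langle\varphi^\eps,T^0-T^\eps\rangle_{L^2(P)}}{\eps^{1+\alpha}}\to\sum_{i<j}\int_{F_{ij}}\chi_{ij}\rho\,d\calH^{d-1}\int_0^\infty2^\alpha\Big(\frac s{\ell_{ij}}\wedge L\Big)^\alpha\sigma(-s)\,ds.
\end{equation}
The right side tends to $K_\alpha$ as $L\uparrow\infty$ and $\chi_{ij}\uparrow\one_{O_{ij}}$.

\medskip
\textbf{Step 4} (The upper bound for $\alpha<\beta$). Let $\|\varphi\|_{\calC^\alpha}\le1$, $\eta=L\eps\le1$, and $\psi=\varphi-\varphi_\eta$. Part (i) with exponent $\beta$, combined with \eqref{eq:mollify}, bounds $|\langle\varphi_\eta,T^0-T^\eps\rangle_{L^2(P)}|$ by a constant times $L^{\alpha-\beta}\eps^{1+\alpha}$. For the other piece, $\|\psi\|_\infty\le(L\eps)^\alpha$ and
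\[
|\psi_{ij}(x,\eps s)|\le\eps^\alpha\big[(2s/\ell_{ij})^\alpha+2c_dL^{\alpha-1}s/\ell_{ij}\big].
\]
So \eqref{eq:profile} and \eqref{eq:zeta} give
\[
\limsup_{\eps\downarrow0}\eps^{-1-\alpha}\|T^\eps-T^0\|_{(\calC^\alpha)^*}\le K_\alpha+O(L^{\alpha-\beta}+L^{\alpha-1}).
\]
Let $L\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Now $p_i$ and $U_i$ are evaluated at $z=z^\eps$, and a dot denotes $d/d\eps$. Constants in $\lesssim$ depend only on $P$ and, in case (b), on a fixed choice of $\omega$. We will bound $\dot T^\eps=\nabla\dot\phi^\eps$, where direct differentiation gives
\begin{equation}\label{eq:phidot}
\dot\phi^\eps=h-\sum_ip_i\dot z_i^\eps,\qquad h=-\sum_ip_i\log p_i.
\end{equation}
Set
\[
\kappa=\kappa(\eps)=\max_i\int e^{-|U_i|/8}(1+\|\nabla V\|)\,dP,\qquad B=\kappa\sqrt{N/q_*}.
\]
Since $(1+\|\nabla V\|)\rho\lesssim w$, Lemma \ref{lem:perimeter} gives $\kappa\lesssim\eps/\delta$. We also record that, with a universal constant,
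\begin{equation}\label{eq:entropy}
-p_i\log p_i=\sigma(-U_i)\log(1+e^{U_i})\lesssim e^{-|U_i|/8}.
\end{equation}

We estimate $\dot\phi^\eps$ by perturbing the dual vector and the domain. Two families of domains $\calX_t$, for small $|t|$, are used.
\begin{enumerate}
\item[(I)] $\calX_t=\calX$.
\item[(II)] In case (b), fix a closed ball $\calB$ whose interior contains $\calX$. For $g\in C^2(\R^d)$, let
\[
\calX_t=\{x\in\calB:\omega(x)+tg(x)+k_gt^2\le0\},\qquad k_g=1+\sup_\calB\|\nabla g\|^2.
\]
\end{enumerate}
In (II), the Hessian of $\omega+tg+k_gt^2$ in $(x,t)$ is at least $\frac12I$ on $\calB\times\{0\}$, so it is positive definite on $\calB$ for small $|t|$. In both families, therefore, $e^{-V(x)}\one_{\calX_t}(x)$ is jointly log-concave for $t$ near zero. Given $v\in\R^N$, write $p_{i,t}=p_i^{\eps,z^\eps+tv}$ and define
\[
M_i(t)=\int_{\calX_t}p_{i,t}\,e^{-V}dx,\qquad\calE_i(t)=-\int_{\calX_t}p_{i,t}\log p_{i,t}\,e^{-V}dx.
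\]
Let $\calE=\sum_i\calE_i$ and $Z=\sum_iM_i$, so that $Z(t)=\int_{\calX_t}e^{-V}dx$. The core of the argument is the following lemma, which controls the change in entropy by the change in masses. We prove it after the theorem.

\begin{lemma}\label{lem:key}
There are universal constants $c_1,C_1>0$ such that, if $\kappa\le c_1q_*$, then for both families and all $v\in\R^N$,
\[
|\calE'(0)|\le C_1B\Big(\sum_i\frac{M_i'(0)^2}{q_i}+|Z''(0)|\Big)^{1/2}.
\]
\end{lemma}

Choose $c\le1$ so small that $\eps\le c\delta q_*$ implies $\kappa\le c_1q_*$, and let $\eps$ lie in this range.

\medskip
\textbf{Step 1} (The dual vector). Let $\nu(f)=\frac d{dt}\big|_{t=0}\int_{\calX_t}fe^{-V}dx$ and $\mathsf H=\nabla_z^2\Phi(z^\eps,\eps)$. The partial derivative $\partial_\eps\Phi(z,\eps)$ is the $P$-integral of the entropy of $p^{\eps,z}$. Differentiating $\nabla_z\Phi(z^\eps,\eps)=-q$ gives $\nabla_z\partial_\eps\Phi(z^\eps,\eps)=-\mathsf H\dot z^\eps$. Hence $\calE'(0)=\nu(h)-\langle\dot z^\eps,\mathsf Hv\rangle$. Since $M_i'(0)=\nu(p_i)-(\mathsf Hv)_i$, formula \eqref{eq:phidot} gives
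\begin{equation}\label{eq:duality}
\calE'(0)=\nu(\dot\phi^\eps)+\sum_i\dot z_i^\eps M_i'(0).
\end{equation}
The range of $\mathsf H$ consists of all vectors with zero sum. By choosing $v$, we can thus give $(M_i'(0))_i$ any value with sum $\nu(1)=Z'(0)$.

Take family (I), for which $\nu=0$ and $Z=1$. Since $\langle\dot z^\eps,q\rangle=0$, we may arrange $M_i'(0)=q_i\dot z_i^\eps$. Then \eqref{eq:duality} and Lemma \ref{lem:key} give
\begin{equation}\label{eq:zdot}
\Big(\sum_iq_i(\dot z_i^\eps)^2\Big)^{1/2}\le C_1B.
\end{equation}
In particular, for fixed $Q$ the vector $z^\eps$ converges at rate $O(\eps^2)$ as $\eps\downarrow0$. By dominated convergence, the Laguerre cells of its limit have masses $q_i$. So we may take this limit as $z^0$, and $T^\eps\to T^0$ in $L^1(P)$.

\medskip
\textbf{Step 2} (Lipschitz test fields). Let $\varphi$ be smooth on $\R^d$ with $\|\varphi\|_{\calC^1}\le1$ there. Integration by parts gives
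\[
\langle\varphi,\dot T^\eps\rangle_{L^2(P)}=-\int(\dv\varphi-\langle\varphi,\nabla V\rangle)\,\dot\phi^\eps\,dP+\int_{\partial\calX}\dot\phi^\eps\,\frac{\langle\varphi,\nabla\omega\rangle}{\|\nabla\omega\|}\,\rho\,d\calH^{d-1},
\]
where the last term is absent in case (a). Insert \eqref{eq:phidot} into the first integral. By \eqref{eq:entropy}, the part containing $h$ is $\lesssim N\kappa\le B$, since $N\le1/q_*$. The other part is $\lesssim B$ by the Cauchy--Schwarz inequality and \eqref{eq:zdot}, because $\int(\sum_ip_i\dot z_i^\eps)^2dP\le\sum_iq_i(\dot z_i^\eps)^2$.

For the boundary term, take family (II) with $g=-\langle\varphi,\nabla\omega\rangle$. The outward normal velocity of $\partial\calX_t$ at $t=0$ is $-g/\|\nabla\omega\|$, so the boundary term equals $\nu(\dot\phi^\eps)$. Let $R(\theta,t)$ be the radial function of $\calX_t$ about the minimizer of $\omega$. It is $C^2$ by the implicit function theorem. Writing $\partial_\theta$ for the derivative in the direction $\theta$, we have at $t=0$
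\[
R_t=-\frac g{\partial_\theta\omega},\qquad R_{tt}=-\frac{2k_g+2R_t\,\partial_\theta g+R_t^2\,\partial_\theta^2\omega}{\partial_\theta\omega}.
\]
Here $\partial_\theta\omega\gtrsim1$ on $\partial\calX$, and $|g|+\|\nabla g\|\lesssim1$ on $\calB$. Thus $|R_t|+|R_{tt}|\lesssim1$, and polar coordinates give $|Z'(0)|+|Z''(0)|\lesssim1$. Choose $v$ with $M_i'(0)=q_iZ'(0)$. The sum in \eqref{eq:duality} vanishes, and Lemma \ref{lem:key} yields $|\nu(\dot\phi^\eps)|\lesssim B$.

Altogether, $|\langle\varphi,\dot T^\eps\rangle_{L^2(P)}|\lesssim B$. We integrate in $\eps$ and pass to Lipschitz $\varphi$ by mollification, which gives
\begin{equation}\label{eq:lip}
\|T^\eps-T^0\|_{(\calC^1)^*}\lesssim\sqrt{N/q_*}\int_0^\eps\kappa(t)\,dt\lesssim\sqrt{N/q_*}\,\frac{\eps^2}\delta.
\end{equation}

\medskip
\textbf{Step 3} (H\"older test fields). By \eqref{eq:phidot}, Lemma \ref{lem:perimeter}, and \eqref{eq:zdot},
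\[
\|\dot T^\eps\|_{L^1(P)}\lesssim N+\sum_i|\dot z_i^\eps|\lesssim N+B\sqrt{N/q_*}=N(1+\kappa/q_*)\lesssim N.
\]
Hence $\|T^\eps-T^0\|_{L^1(P)}\lesssim N\eps$. If $\|\varphi\|_{\calC^\alpha}\le1$, then \eqref{eq:mollify} and \eqref{eq:lip} give
\[
|\langle\varphi,T^\eps-T^0\rangle_{L^2(P)}|\lesssim\eta^\alpha N\eps+\eta^{\alpha-1}\sqrt{N/q_*}\,\eps^2/\delta.
\]
The choice $\eta=\eps/(\delta\sqrt{Nq_*})\le1$ proves \eqref{eq:sharp}.

\medskip
\textbf{Step 4} (Proof of \eqref{eq:instance}). Fix $Q$. By Step 1, $U_i^{z^\eps}-U_i^{z^0}=O(\eps)$ uniformly in $x$. We use $-|U|\le U$ on $C_i$ and $-|U|\le-U$ on the other cells, and obtain
\[
e^{-|U_i^{z^0}|/8}\le\sum_{j\ne i}\big(\one_{C_i}e^{-\Delta_{ij}/(8\eps)}+\one_{C_j}e^{-\Delta_{ji}/(8\eps)}\big)\quad\text{on }\calX.
\]
The argument for \eqref{eq:dct} shows that $\eps^{-1}\int_{C_i}e^{-\Delta_{ij}/(8\eps)}dP\to8S_{ij}/\ell_{ij}$. In case (b), $\nabla V$ is bounded on $\calX$, so $\limsup_{\eps\downarrow0}\kappa(\eps)/\eps\lesssim\max_i\Lambda_i$. Now apply the first inequality in \eqref{eq:lip}. \qed

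\begin{proof}[Proof of Lemma \ref{lem:key}]
In this proof, constants in $\lesssim$ are universal, and $c_1\le1/16$. We use Pr\'ekopa's theorem \cite{Pre73}, which says that integrating a log-concave function over some of its variables gives a log-concave function. The index $i$ is fixed until the last step.

\medskip
\textbf{Step 1} (A one-dimensional representation). Let $\gamma(s)=e^{-s-e^{-s}}$ be the Gumbel density, and let $\gamma_0$ be its mean. Changing variables to $e^{-s}$ shows that, for $U\in\R$ and $p=\sigma(-U)$,
\begin{equation}\label{eq:gumbel}
\int e^{-e^{U-s}}\gamma(s)\,ds=p,\qquad\int(s-\gamma_0)\,e^{-e^{U-s}}\gamma(s)\,ds=-p\log p.
\end{equation}
Define
\[
\mu(s,t)=\int_{\calX_t}e^{-W}e^{-V}dx,\qquad W=\exp\big(U_i^{z^\eps+tv}(x)-s\big).
\]
Then $M_i(t)=\int\mu(s,t)\gamma(s)\,ds$ and $\calE_i(t)=\int(s-\gamma_0)\mu(s,t)\gamma(s)\,ds$. Since $W$ is convex in $(x,s,t)$, the function $\log\mu$ is concave. At $t=0$, introduce the following functions of $s$:
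\[
\lambda=\partial_s\log\mu,\qquad b=-\partial_s^2\log\mu,\qquad a=\partial_t\log\mu,\qquad A=-\partial_t^2\log\mu.
\]
Concavity gives
\begin{equation}\label{eq:concave}
A\ge0,\qquad b\ge0,\qquad(a')^2\le Ab.
\end{equation}

Write $\mu(s)=\mu(s,0)$. Both $We^{-W}$ and $|e^{-W}-(1+W)^{-1}|$ are at most $W\wedge W^{-1}$. By the definition of $\kappa$,
\begin{equation}\label{eq:muprime}
0\le\mu'(s)=\int We^{-W}dP\le e^{|s|/8}\kappa,\qquad\mu(0)\ge q_i-\kappa\ge q_*/2.
\end{equation}
Next, $\mu''=\int(W^2-W)e^{-W}dP\ge(\mu')^2/\mu-\mu'$ by the Cauchy--Schwarz inequality. This means that $0\le b=-\lambda'\le\lambda$. So $\lambda(s)\le\lambda(0)(1\vee e^{-s})$, and
\begin{equation}\label{eq:bsmall}
b(s)\le\lambda(s)\le\frac{2\kappa}{q_*}(1\vee e^{-s}).
\end{equation}

We check the integrability needed below; the constants in this paragraph need not be uniform. The $t$-derivatives of $U_i^{z^\eps+tv}$ are bounded. For family (II), the substitution that maps $[0,R(\theta,t)]$ linearly onto $[0,1]$ along each ray turns $\mu$ into an integral over a fixed compact set. Since $W^ke^{-W}$ is bounded for each $k$, in both families $\mu$ is $C^2$ with bounded derivatives. Moreover, $a=O(1+e^{-s})$. For (I) this follows from $a=O(\lambda)$, and for (II) it follows from $W=O(e^{-s})$.

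Let $\E$, $\Var$, and $\Cov$ refer to the probability density $r(s)=\mu(s)\gamma(s)/q_i$. Then $a^2$ and $A$ are integrable, $M_i'(0)=q_i\E a$, and $M_i''(0)=q_i\E[a^2-A]$. It follows that
\begin{align}
\calD_i:=\frac{M_i'(0)^2}{q_i}-M_i''(0)&=q_i(\E A-\Var a),\label{eq:deficit}\\
\calE_i'(0)&=\calE_i(0)\frac{M_i'(0)}{q_i}+q_i\Cov(s,a).\label{eq:cov}
\end{align}

\medskip
\textbf{Step 2} (Bounding the covariance by $\calD_i$). Let $f(s)=e^{|s|/4}r(s)$, so that
\[
(\log f)'=\tfrac14\sign(s)+\lambda-1+e^{-s}.
\]
By \eqref{eq:bsmall} and $c_1\le1/16$, this derivative is at most $-1/4$ for $s\ge1$, at least $e^{-s}/2$ for $s\le-1$, and at most $3$ in absolute value in between. Let $J_u=[u,\infty)$ for $u\ge0$ and $J_u=(-\infty,u]$ for $u<0$. The three bounds imply
\begin{equation}\label{eq:tail}
\int_{J_u}f(s)\,ds\lesssim\frac{f(u)}{1\vee e^{-u}},\qquad\int_\R f(s)\,ds\lesssim f(0)\lesssim1.
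\end{equation}
The Cauchy--Schwarz inequality gives
\[
(a(s)-a(0))^2\le4e^{|s|/4}\Big|\int_0^sa'(u)^2e^{-|u|/4}du\Big|.
\]
Integrate this against $r$, and use Fubini's theorem, \eqref{eq:tail}, \eqref{eq:concave}, and \eqref{eq:bsmall}. We get
\[
\Var a\lesssim\E\Big[\frac{(a')^2}{1\vee e^{-s}}\Big]\le2c_1\E A.
\]
Fix $c_1$ so small that $\Var a\le\frac12\E A$. Then \eqref{eq:deficit} gives $q_i\E A\le2\calD_i$.

By \eqref{eq:tail}, $|s-\E s|\lesssim e^{|s|/4}$. Since $\Cov(s,a)=\E[(s-\E s)(a-a(0))]$, Fubini's theorem and \eqref{eq:tail} give $|\Cov(s,a)|\lesssim\E[|a'|e^{|s|/4}]$. Using \eqref{eq:concave} once more, we conclude that
\begin{equation}\label{eq:covbound}
q_i|\Cov(s,a)|\lesssim\calD_i^{1/2}\Big(\int b(s)\mu(s)e^{|s|/2}\gamma(s)\,ds\Big)^{1/2}.
\end{equation}

\medskip
\textbf{Step 3} ($b$ is of second order on average). We show that
\begin{equation}\label{eq:second}
\int b(s)\mu(s)e^{|s|/2}\gamma(s)\,ds\lesssim\kappa^2/q_*.
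\end{equation}
For $u\in\R$, let $m_k(u)=m_k^\eps(z^\eps-\eps ue_i)$. These functions are log-concave by Pr\'ekopa's theorem, and they sum to one. For $k\ne i$, the $u$-derivative of $p_k$ is $-p_kp_i$, so $0\le-m_k'\le m_k$. Furthermore,
\[
\sum_{k\ne i}|m_k'(u)|=m_i'(u)=\int\sigma'(u-U_i)\,dP\le e^{|u|/8}\kappa.
\]
In particular, $m_k(u)\ge q_*-8e^{|u|/8}\kappa$. It follows that $|m_k'|/m_k\le16e^{|u|/8}\kappa/q_*$ for $k\ne i$: either the right side exceeds one, or $m_k\ge q_*/2$. Log-concavity of the other masses now bounds the second derivative of $m_i$:
\[
-m_i''(u)=\sum_{k\ne i}m_k''(u)\le\sum_{k\ne i}\frac{m_k'(u)^2}{m_k(u)}\le16e^{|u|/4}\frac{\kappa^2}{q_*}.
\]

By \eqref{eq:gumbel}, $m_i(u)=\int\mu(s+u)\gamma(s)\,ds$. Also $b\mu=\lambda\mu'-\mu''$. Put $\Theta(s)=e^{|s|/4}(1\vee e^{-s})$, so that $\lambda\mu'\le2\Theta\kappa^2/q_*$ by \eqref{eq:muprime} and \eqref{eq:bsmall}. Since $\Theta(s+u)\le\Theta(s)\Theta(u)$ and $\int\Theta\gamma<\infty$,
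\[
\int(b\mu)(s+u)\gamma(s)\,ds=\int(\lambda\mu')(s+u)\gamma(s)\,ds-m_i''(u)\lesssim\Theta(u)\frac{\kappa^2}{q_*}.
\]
As $b\mu\ge0$ and $\gamma\gtrsim1$ on $[0,1]$, we get $\int_u^{u+1}b\mu\,ds\lesssim\Theta(u)\kappa^2/q_*$. This proves \eqref{eq:second}, because
\[
\sum_{u\in\mathbb Z}\Theta(u)\sup_{s\in[u,u+1]}e^{|s|/2}\gamma(s)<\infty.
\]

\medskip
\textbf{Step 4} (Summation over the cells). By \eqref{eq:entropy}, $\calE_i(0)\lesssim\kappa$. Combining \eqref{eq:cov}, \eqref{eq:covbound}, and \eqref{eq:second} gives
\[
|\calE_i'(0)|\lesssim\frac\kappa{\sqrt{q_*}}\Big(\frac{|M_i'(0)|}{\sqrt{q_i}}+\calD_i^{1/2}\Big).
\]
The numbers $\calD_i$ are nonnegative, and $\sum_i\calD_i=\sum_iM_i'(0)^2/q_i-Z''(0)$. Summing over $i$ and applying the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{remark}[Comparison with earlier arguments]\label{rem:comparison}
The cancellation across an interface is the mechanism behind \cite{ANWS22,Del22,SGK25}. Differentiating $z^\eps$ in $\eps$ follows \cite{Del22}, who uses the Pr\'ekopa--Leindler inequality to bound $\mathsf H$ from below and estimates $\mathsf H\dot z^\eps$ separately. Two devices that avoid inverting $\mathsf H$ appear in \cite{Ope26} for the unregularized problem with moving atoms: summing concavity over the cells, and choosing $v$ so that $M_i'(0)=q_i\dot z_i$. The Gumbel representation comes from discrete choice theory; see \cite{TSK23} for its use in semidiscrete transport. The additional point in Lemma \ref{lem:key} is that the same deficits $\calD_i$ control the entropy, with a factor that is linear in $\kappa$. The bounds \eqref{eq:muprime} and \eqref{eq:bsmall} alone would give $\sqrt\kappa$, and hence only the rate $\eps^{3/2}$.
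\end{remark}

\subsection{Proof of Corollary \ref{cor:worst}}
The cells are slabs orthogonal to $e_1$. Thus $S_{i,i+1}$ is the density of the first marginal of $P$ at its $(i/N)$-quantile. That density is log-concave, so it is bounded away from zero between its $1/3$- and $2/3$-quantiles. At least $N/4$ indices satisfy $1/3\le i/N\le2/3$, and the integral in \eqref{eq:zeta} is at least $\int_{1/2}^\infty\sigma(-s)\,ds$. Hence $K_\alpha\ge c'N/\delta^\alpha$, and Theorem \ref{thm:general}(ii) applies. \qed

\subsection{Proof of Corollary \ref{cor:clt}}
Let $\hat q_n$ be the vector of empirical masses. We work on the event $\min_i\hat q_{n,i}\ge q_*/2$, whose probability tends to one. On this event, Theorem \ref{thm:general}(i) gives $\|\hat T_n^{\eps_n}-\hat T_n^0\|_{(\calC^\alpha)^*}=O(\eps_n^{1+\alpha})$ with a deterministic constant. Together with \eqref{eq:clt0}, this proves sufficiency.

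For necessity, Lemma \ref{lem:stability} gives
\begin{equation}\label{eq:sampling}
\|\hat T_n^\eps-T^\eps\|_{L^1(P)}\le DN\|\hat q_n-q\|_1
\end{equation}
for all $\eps>0$. The bound extends to $\eps=0$, since \eqref{eq:profile} implies that entropic maps converge in $L^1(P)$. Its right side is of order $n^{-1/2}$ in probability.

As $K_\alpha>0$, we can fix $L$ and $\chi_{ij}$ so that the limit in \eqref{eq:test} is positive. The fields $\psi_n=\varphi^{\eps_n}$ are bounded in $\calC^\alpha$, and $\|\psi_n\|_\infty\to0$. So $|\xi|_m=\sup_{k\ge m}|\xi(\psi_k)|$ is a continuous seminorm on $(\calC^\alpha)^*$. By \eqref{eq:clt0} and \eqref{eq:sampling} with $\eps=0$, we have $|\mathbb G|_m\to0$ in probability as $m\to\infty$.

Suppose that $\xi_n=\sqrt n(\hat T_n^{\eps_n}-T^0)$ converges in distribution to $\mathbb G$. Since $|\xi_n(\psi_n)|\le|\xi_n|_m$ for $n\ge m$, the portmanteau theorem shows that $\xi_n(\psi_n)\to0$ in probability. By \eqref{eq:sampling}, the same is true of $\sqrt n\langle\psi_n,\hat T_n^{\eps_n}-T^{\eps_n}\rangle_{L^2(P)}$. Subtracting, we find that the deterministic sequence $\sqrt n\langle\psi_n,T^0-T^{\eps_n}\rangle_{L^2(P)}$ tends to zero. By \eqref{eq:test}, this forces $\sqrt n\,\eps_n^{1+\alpha}\to0$. \qed

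\end{document}
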